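# On the quenched TAP complexity of the SK model and the Bray–Moore–Young equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quenched number of Thouless–Anderson–Palmer (TAP) states of the Sherrington–Kirkpatrick (SK) model, at any positive temperature and with any exponential weight on their free energy. States are approximate solutions obeying Plefka's condition, counted at finite resolution. The error and then the resolution are sent to zero after the thermodynamic limit. We prove that the growth rate exists and is a limit of smoothed counts, each maximized over the distribution of the magnetizations. Every smoothed count equals a Bray–Moore–Young functional at a replicon-stable solution of its saddle point equations. We do not prove that the stable solution is unique, but we fix the value of the count by a second, variational, formula.

## I. Introduction

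The mean number of solutions of the TAP equations [2] was computed by Bray and Moore [3]. Cavagna, Giardina, Parisi and Mézard [1] found a second, supersymmetric, saddle point of that calculation, and related it to a quenched thermodynamic one. They also observed that the true complexity of the SK model should require full replica symmetry breaking.

The corresponding quenched equations go back to Bray, Moore and Young (BMY) [4]. Their supersymmetric solution turned out to be unstable away from equilibrium [5], and the breaking of supersymmetry was traced to a soft mode [6]. The general equations involve three functions $q(x),a(x),c(x)$ [7], and have recently been solved numerically [8]. They are derived by the replica method, and a solution is accepted if it is stable in the replicon sector.

Rigorous work has concerned annealed counts [9–11], large deviations of the optimal TAP free energy [10], and regimes where a second moment suffices [12]. The quenched problem has two difficulties. Its replicated action is not convex, and the weight of a configuration is not the exponential of a Gaussian process. For Gaussian Hamiltonians the first difficulty has been overcome: the free energy is a critical value [13], it converges [14], and it obeys a Hopf formula [15]. Those results do not cover weights that depend nonlinearly on the local fields.

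We treat all smooth weights of this kind, with finitely many spin values and a prescribed empirical distribution.

- Theorem 1 shows that the quenched count converges and is given by a stable solution of the BMY equations.
- Theorem 2 gives a variational formula for the same number.
- Theorem 3 removes the smoothing and treats TAP states, defined as approximate solutions at finite resolution.

The proof first makes precise a theme of [1]: a quenched average is an annealed average over more variables. This step builds on quiet planting [16], conditioning on iterates [17], and the link between chaos, multiple valleys and concentration [18,19]. We solve the planted problem by Hamilton–Jacobi methods from inference [20], using order-preserving flows as in [21]. A cavity argument in the spirit of [13] then gives the BMY equations. The use of a prescribed empirical measure follows [15].

Section II states the results. Sections III and IV prove convergence and Theorem 2. Section V derives the BMY equations, Section VI returns to TAP states, and Section VII concludes.

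## II. The quenched count and its two representations

### A. General definitions

Let $J=(g+g^T)/\sqrt{2N}$, where $g$ has independent standard Gaussian entries, and call its law $\gamma$. Deleting the diagonal changes $J$ by $o(1)$ in operator norm and affects none of the results. We write $\|\cdot\|$ for the operator norm, and $|x|=\|x\|_F/\sqrt N$ for any array with $N$ rows. Entropy is $H$ and relative entropy is $D$.

In dimension $2d$, the matrix $\mathsf S$ exchanges the two blocks of size $d$, and $\mathsf E$ projects on the second. We set $\{p,p'\}=\mathrm{tr}(\mathsf Sp\mathsf Sp'^T)$, which is nonnegative when $p,p'\succeq0$.

A *local model* consists of a finite set $\mathcal A$, a law $\mu$ of full support on it, a map $v:\mathcal A\to\mathbb R$, and smooth functions $U_s$, $s\in\mathcal A$, whose derivatives of every positive order are bounded. Its partition function is
$$Z_N=\sum_{s\in\mathcal T_N}\exp\sum_iU_{s_i}\big((Jv)_i\big),\qquad v_i=v(s_i),\tag{1}$$
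where $\mathcal T_N$ is the set of sequences with a given empirical law $\mu_N\to\mu$. Put $Q=\sum_s\mu_sv(s)^2$.

### B. The Bray–Moore–Young functional

The order parameters are $\lambda\in\mathbb R^{\mathcal A}$, $A\in\mathbb R$, and a bounded nondecreasing matrix function
$$\mathbf q(x)=\begin{pmatrix}c(x)&a(x)\\a(x)&q(x)\end{pmatrix}\succeq0,\qquad q(x)\le Q,\qquad 0\le x<1 .$$
Let $0<x_0<\dots<x_k<x_{k+1}=1$. Suppose first that $\mathbf q=\mathbf q_j$ on $[x_j,x_{j+1})$ and $\mathbf q=\mathbf q_{-1}=0$ on $[0,x_0)$. With $g\sim N(0,1)$ and $g_j\sim N(0,\mathbf q_j-\mathbf q_{j-1})$, define
$$\varphi_k(z)=\log\sum_s\mathbb E\exp\Big[\lambda_s+v(s)z_1-\tfrac12c_kv(s)^2+U_s\big(z_2+(A-a_k)v(s)+\sqrt{Q-q_k}\,g\big)\Big],\tag{2}$$
$$\varphi_{j-1}(z)=x_j^{-1}\log\mathbb E\,e^{x_j\varphi_j(z+g_j)},$$
$$\mathcal P(\lambda,A,\mathbf q)=\varphi_{-1}(0)-\mu\cdot\lambda-\tfrac12A^2+\tfrac12\int_0^1(qc+a^2)\,dx .\tag{3}$$
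This is the BMY functional, written for a general single-site weight; compare [7,8].

Let $\langle\!\langle\cdot\rangle\!\rangle$ be the average in which $g_j$ is weighted by $e^{x_j(\varphi_j-\varphi_{j-1})}$ and $(s,g)$ by the normalized summand of (2). For $x\in[x_j,x_{j+1})$ write $\varphi_x=\varphi_j$, evaluated at $g_0+\dots+g_j$. These objects extend by continuity to all $\mathbf q$ (Section V C).

The saddle point equations of (3) are
$$\mu_s=\langle\!\langle1_s\rangle\!\rangle,\qquad A=\langle\!\langle vU'\rangle\!\rangle,\qquad\mathbf q(x)=\mathsf S\,\langle\!\langle\nabla\varphi_x\nabla\varphi_x^T\rangle\!\rangle\,\mathsf S\quad\text{for a.e. }x.\tag{4}$$
A solution is *stable* if, for a.e. $x$, the replicon operator
$$M\mapsto\mathsf S\,\langle\!\langle\nabla^2\varphi_x\,M\,\nabla^2\varphi_x\rangle\!\rangle\,\mathsf S\tag{5}$$
on symmetric matrices has spectral radius at most one.

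**Theorem 1.** *For every local model, $N^{-1}\log Z_N$ converges in probability to a constant $\phi(\mu,U)$. There is a stable solution of (4) at which $\mathcal P=\phi(\mu,U)$.*

As a check, take uniform Ising spins and $U_s(y)=\beta sy/2$. Then $A=\beta/2$, $a=\beta q/2$ and $c=\beta^2q/4$. Formula (3) becomes the Parisi functional, and $\mathbf q=0$ is stable exactly when $\beta\le1$.

### C. A variational formula

A *frame law* is a finitely supported law of $(\tau,V,Y)$, where $\tau$ is a label and $V,Y\in\mathbb R^d$, such that $\mathbb EVV^T=I$ and $\mathbb EVY^T$ is symmetric. Put $\alpha=(V,\;Y-\frac12\mathbb E[VY^T]V)$.

For a $2d\times2d$ matrix $h\succeq0$ with $h_{22}\prec I$, and a standard Gaussian vector $g$, consider
$$h^{1/2}\alpha+(I-h^{1/2}\mathsf Eh^{1/2})^{1/2}g .$$
Let $\psi(h)$ be the relative entropy of its law given $\tau$ with respect to the law of $g$, averaged over $\tau$. For $t<1$ define
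$$\mathcal E_t=\max\Big\{\psi(2t\mathsf Sp\mathsf S)-t\{p,p\}:\ p=\nabla\psi(2t\mathsf Sp\mathsf S),\ p\succeq0,\ p_{11}\preceq I/2\Big\}.\tag{6}$$

An *extension* is a frame law, in any dimension $d$, with label $s\in\mathcal A$ and $v(s)=(\mathbb Ev^2)^{1/2}V_1$. Write $\mathcal E_t^{\rm lab}$ for (6), and $\mathcal E_t^0$ for (6) computed after erasing the label.

**Theorem 2.** *For every local model,*
$$\phi(\mu,U)=H(\mu)+\lim_{\eta\downarrow0}\ \sup\Big[\mathbb E\,U_s\big(\sqrt{t\,\mathbb Ev^2}\;Y_1\big)-\mathcal E_t^{\rm lab}\Big].\tag{7}$$
*The supremum is over $t\in[1-\eta,1)$ and over extensions with $\mathcal E_t^0\le\eta$ whose label distribution is within $\eta$ of $\mu$.*

### D. TAP states

For $Q=|m|^2$ let
$$\beta F(m)=-\tfrac\beta2m^TJm+\sum_i\phi_0(Q,m_i),\qquad R(m)=m-\tanh\big[\beta Jm-\beta^2(1-Q)m\big],$$
$$\phi_0(Q,m)=\tfrac{1+m}2\log\tfrac{1+m}2+\tfrac{1-m}2\log\tfrac{1-m}2-\tfrac{\beta^2}4(1-Q)^2 .$$
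The two logarithmic terms are read as zero outside $(-1,1)$.

An *$\eta$-state* is a point of $[-1,1]^N$ with $|R(m)|\le\eta$ and $\beta^2N^{-1}\sum_i(1-m_i^2)^2\le1+\eta$. The second condition is Plefka's [22]. Define
$$Z_{\eta,\delta}(u)=\max\sum_\alpha e^{u\beta F(m^\alpha)},$$
where the maximum is over families of $\eta$-states with $|m^\alpha-m^{\alpha'}|\ge\delta$ for $\alpha\ne\alpha'$. The value $u=0$ gives the total complexity, and $u=-1$ gives the weight of De Dominicis and Young [23].

Let $\mathsf g_\epsilon$ be the density of $N(0,\epsilon^2)$, and set
$$U^{\epsilon,Q}_m(y)=\log\Big[\epsilon^3\mathsf g_\epsilon\big(m-\tanh[\beta y-\beta^2(1-Q)m]\big)\Big]+\tfrac{\beta^2}2(1-Q)^2+u\Big[\phi_0(Q,m)-\tfrac\beta2my\Big].$$

**Theorem 3.** *For every $\beta>0$ and $u\in\mathbb R$, the limit*
$$\Omega(u)=\lim_{\epsilon\downarrow0}\ \max_\mu\ \phi\big(\mu,U^{\epsilon,Q(\mu)}\big)\tag{8}$$
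*exists in $[-\infty,\infty)$. Here $v(m)=m$, $\mathcal A$ is the support of $\mu$, and $\mu$ runs over the laws on $\epsilon^3\mathbb Z\cap[-2,2]$ with $\beta^2\sum_m\mu_m(1-m^2)^2\le1+\sqrt\epsilon$. Moreover, for every neighbourhood $\mathcal O$ of $\Omega(u)$,*
$$\lim_{\delta\downarrow0}\limsup_{\eta\downarrow0}\limsup_{N\to\infty}\mathbb P\big(N^{-1}\log Z_{\eta,\delta}(u)\notin\mathcal O\big)=0 .$$

## III. From the quenched average to an annealed one

### A. Nested averages

Fix $x_0<\dots<x_{k+1}=1$ as above and put $w_j=x_{j+1}-x_j$. Let $\omega_0,\dots,\omega_{k+1}$ have reference measures $\pi_j$. The variable $\omega_0$ contains $J$, and $\omega_{k+1}$ contains $s$ with counting measure.

Given a function $\ell$, set
$$\Phi_{k+1}=\ell,\qquad\Phi_{j-1}=x_j^{-1}\log\int e^{x_j\Phi_j}d\pi_j,\qquad\Phi[\ell]=\Phi_{-1}.$$
The tilted law $\nu$ has density
$$\prod_je^{x_j(\Phi_j-\Phi_{j-1})}\propto\exp\Big(\ell-\sum_{j\le k}w_j\Phi_j\Big).$$
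Write $\mathbb E_j$ for its conditional expectation given $\omega_0,\dots,\omega_j$.

Three facts follow by induction on the levels, using respectively the Gibbs variational principle, Jensen's inequality and Gaussian integration by parts. With $b_j=1/x_j-1/x_{j+1}$ and $b_{k+1}=1$,
$$\Phi=\max_{\nu'}\mathcal V(\nu')=\mathcal V(\nu),\qquad\mathcal V(\nu')=\mathbb E_{\nu'}\ell-\sum_jb_jD(\nu'_{\le j}\|\pi_{\le j}).\tag{9}$$
For any function $f$,
$$\Phi[\ell+f]\ge\Phi[\ell]+x_0^{-1}\log\mathbb E_\nu e^{x_0f}.\tag{10}$$
For a centred Gaussian vector of covariance $\Sigma$ entering at level $j$,
$$\frac{\partial\Phi}{\partial\Sigma}=\frac12\mathbb E_\nu\Big[\nabla^2\ell+(\nabla\ell)^{\otimes2}-\sum_{l=j}^kw_l(\mathbb E_l\nabla\ell)^{\otimes2}\Big].\tag{11}$$

We also use Talagrand's inequality [24]. Let $\gamma'$ be $\gamma$ conditioned on linear data, or a Gaussian component of it. Then any law $\nu'$ can be coupled with $\gamma'$ so that
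$$\mathbb E\|J-J'\|_F^2\le4D(\nu'\|\gamma')/N.\tag{12}$$

Until the end of Section IV we consider *finite nested models*. In these $\omega_0=J$, and for $j\ge1$ the variable $\omega_j=\sigma^j$ is a word of length $N$ in a finite alphabet, with counting measure. The last word $\sigma^{k+1}=s$ lies in $\mathcal T_N$, and $\ell=\sum_iU_{\sigma_i}((Jv)_i)$. Product reference measures can be absorbed into $U$.

### B. A criterion for chaos

Let $T_rf(g)=\mathbb E'f(\sqrt r\,g+\sqrt{1-r}\,g')$, where $g'$ is an independent copy of $g$.

**Lemma 4.** *For every $r<1$ and $\epsilon>0$ there is $\eta>0$, independent of the dimension, with the following property. Let $f$ be a function of a square standard Gaussian matrix, 1-Lipschitz for the operator norm, and let $u=\nabla f$. If $\|\mathbb Euu^T\|\le\eta$ and $\|\mathbb Eu^Tu\|\le\eta$, then $\mathbb E\|T_ru\|_F^2\le\epsilon$.*

*Proof.* The nuclear norm of $u$ is at most one. Take a sequence of examples with $\eta\to0$. It suffices to show that each Hermite coefficient $T=\mathbb E\nabla^nf$, $n\ge1$, tends to zero.

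The tensor $T$ has bounded norm. Its $2n$ indices are grouped in $n$ pairs, and it is symmetric under permutations of the pairs. For a set $I$ of indices, let $T_I$ be the matrix with rows indexed by $I$ and columns by the complement.

Work in the ultraproduct of the Hilbert spaces of tensors. Let $\mathcal H_I$ be the closure of the sequences for which $T_I$ has bounded rank. It contains the sequences of bounded nuclear norm, and its orthogonal complement is given by $\|T_I\|\to0$. By hypothesis, $T\perp\mathcal H_{\{i\}}$ for every single index $i$.

*The projections on the spaces $\mathcal H_I$ commute.* For $\|X\|_F\le1$, put $X^{(j)}_I=[1-(1-X_IX_I^T)^j]X_I$. Its nuclear norm is at most $j$, and $\|X_I-X_I^{(j)}\|\le j^{-1/2}$. So $X^{(j)}$ tends weakly to the projection of $X$ on $\mathcal H_I$. The trilinear map $(X,X',X'')\mapsto X_IX_I'^TX_I''$ contracts only equal index positions, and hence preserves tensors that factor across any other set $I'$. Thus the projection on $\mathcal H_I$ preserves $\mathcal H_{I'}$, which proves the claim.

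*The sets $I$ with $X\in\mathcal H_I$ form a Boolean algebra.* Complements are clear. If $X\in\mathcal H_I\cap\mathcal H_{I'}$, it is approximated by $\Pi\Pi'X$, where $\Pi,\Pi'$ are projections of bounded rank acting on the indices in $I,I'$. Each term of $\Pi\Pi'X$ is a vector on $I$, tensored with a matrix whose rows are indexed by $I'\setminus I$. That matrix is a product of three matrices of bounded Frobenius norm. So $X\in\mathcal H_{I'\setminus I}$.

Suppose now that $T$ has a nonzero component $X$ in a joint eigenspace of the projections. Fix a pair $e$. Let $\mathcal C_e$ be the family of sets that split $e$ and no other pair. Contract the other pairs of $X$ with independent Gaussian matrices $g_1,\dots,g_{n-1}$, obtaining a matrix $\hat X$.

For the Schatten 4-norm, Wick's formula gives
$$\mathbb E\Big\|\sum_a\xi_aB_a\Big\|_4^4\le2\Big\|\sum_aB_aB_a^T\Big\|_F^2+2\Big\|\sum_aB_a^TB_a\Big\|_F^2$$
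for independent standard Gaussians $\xi_a$. Iterating as in [25],
$$\mathbb E\|\hat X\|^4\le C_n\max_{I\in\mathcal C_e}\|X_I\|_4^4\le C_n\|X\|_F^2\max_{I\in\mathcal C_e}\|X_I\|^2 .$$
Evaluate $u$ at $(g_1+\dots+g_{n-1})/\sqrt{n-1}$, or at $g$ if $n=1$. Integration by parts gives
$$\|X\|_F^2=\langle T,X\rangle=c_n\mathbb E\langle u,\hat X\rangle\le c_n\mathbb E\|\hat X\|.$$
Hence $X\in\mathcal H_{I_e}$ for some $I_e\in\mathcal C_e$.

Add the sets $I_e$ one at a time. Each splits an atom of the algebra generated by the previous ones. We end with at least $n+1$ atoms among $2n$ indices, so some atom is a singleton $\{i\}$. Then $X\in\mathcal H_{\{i\}}$, which contradicts $T\perp\mathcal H_{\{i\}}$. ∎

### C. Conditioning on finitely many fields

A *query* chooses a new vector, orthogonal to the previous ones, and reveals its image under $J$. After $d$ queries we know $V$ and $Y=JV$, with $V^TV=NI_d$. The conditioned law $\gamma_{V,Y}$ is that of $\bar J+PGP$, where $G\sim\gamma$, $P=1-VV^T/N$, and $\bar J$ is the conditional mean.

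**Proposition 5.** *Fix a finite nested model and $\epsilon>0$. There are a number $d$ independent of $N$ and, for large $N$, an adaptive rule of $d$ queries depending on $\sigma$, such that $v=|v|V_1$ and*
$$\mathbb E_\nu D\big(\nu(dJ\mid\sigma,V,Y)\,\|\,\gamma_{V,Y}\big)\le\epsilon N .$$

*Proof.* Given $\sigma$, the density of $J$ with respect to $\gamma$ is proportional to $e^{\ell-NW}$, where $NW=\sum_jw_j\Phi_j$. By the Gibbs variational principle,
$$W(J)=\max_\rho\Big[\sum_\omega\rho(\omega)f_\omega(Jv_\omega)-c(\rho)\Big].\tag{13}$$
Here $\rho$ ranges over a compact convex set of subprobability vectors, $c$ is convex, $|v_\omega|\le C$, and $f_\omega$ is $C$-Lipschitz for $|\cdot|$.

Both $W$ and $\ell/N$ are $C$-Lipschitz for the operator norm. The logarithmic Sobolev inequality therefore gives $D(\nu(dJ|\sigma)\|\gamma)\le CN$.

Query the direction of $v$ first, so that $\ell$ becomes known. For any later state $(V,\bar J)$ define, with expectations under $\gamma_{V,Y}$,
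$$\Gamma(V,\bar J)=N^{-1}\log\mathbb E\,e^{-2N(W-\mathbb EW)} .$$
By Jensen's inequality, the remaining relative entropy is at most $N\Gamma$. The function $\Gamma$ is $C$-Lipschitz in $\bar J$. Its mean does not increase under a query whose answer has the Gaussian law.

*Step 1: Gaussian answers.* We show that from any state, $K=K(\epsilon)$ queries bring the mean of $\Gamma$ below $\epsilon$.

Let $B\sim\gamma$ be independent of $J$, and put $\Pi_\rho=\sum\rho(\omega)v_\omega v_\omega^T/N$. Add $\delta\,\mathrm{tr}(B\Pi_\rho)$ inside the maximum (13), and let $\rho^*$ be a maximizer. Let $u_1$ be the gradient of the new maximum in the unexplored part of $J$, and let $u_2=\delta\Pi_{\rho^*}$ be its gradient in $B$. Both have bounded nuclear norm.

At each step query, for both $J$ and $B$, a top eigenvector of $P\,\mathbb E[u_1^2+u_2^2\mid\text{past}]\,P$. The queried directions are orthogonal, so the expected top eigenvalues sum to at most $C$. At some step before $K$, the expected top eigenvalue is therefore at most $C/K$.

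Condition on the past at that step. Put $\bar\rho=T_r\rho^*$, where $T_r$ acts on the unexplored parts of $J$ and $B$. Realize these two parts through the diagonal blocks of one Gaussian matrix. Lemma 4 and Markov's inequality then give $\mathbb E\|P\Pi_{\bar\rho}P\|\to0$ as $K\to\infty$, for fixed $r$ and $\delta$.

Let $\bar W$ be the bracket in (13) evaluated at $\bar\rho$. Convexity of $c$ gives, conditionally on the past,
$$\mathbb E\bar W\ge\mathbb EW-C\sqrt{1-r}-C\delta\,\mathbb E\|B\| .$$
For $\Delta=P\Delta P$ we also have
$$W(J+\Delta)\ge\bar W-C\|\Delta\|_F\,\|P\Pi_{\bar\rho}P\|^{1/2}.$$
Insert these bounds and (12) into $\Gamma=\sup_{\nu'}[2\mathbb EW-2\mathbb E_{\nu'}W-D(\nu'\|\gamma_{V,Y})/N]$. Averaging over the past gives
$$\mathbb E\Gamma\le C\big(\sqrt{1-r}+\delta+\mathbb E\|P\Pi_{\bar\rho}P\|\big).$$
Choose $r$ and $\delta$, and then $K$.

*Step 2: answers drawn from $\nu$.* Let $\Gamma_0=\Gamma$. Let $\Gamma_{j+1}$ be the minimum, over the next query, of the Gaussian mean of $\Gamma_j$. Each $\Gamma_j$ has the same Lipschitz constant in $\bar J$. The matrix $B$ only randomized the queries, so Step 1 gives $\Gamma_K\le\epsilon$ in every state.

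Run $M$ successive rounds of this optimal $K$-step rule under $\nu$. Let $Ne_a$ be the mean relative entropy of the $a$-th answer with respect to its Gaussian law. The chain rule gives $\sum_ae_a\le C$, so the sum over some round is at most $C/M$.

By (12), answer $a$ changes the mean of the relevant $\Gamma_j$ by at most $C\sqrt{e_a}$ from its Gaussian value. At the end of that round, $\mathbb E_\nu\Gamma\le\epsilon+C\sqrt{K/M}$. Later queries only decrease the mean remaining entropy. Take $M$ large. ∎

## IV. The planted ensemble

An *array* $S=(\tau,V,Y)$ has $N$ rows whose empirical law is a frame law. Let $(V,\tilde Y)$ be the matrix with rows $\alpha$, so that $\bar J=(\tilde YV^T+V\tilde Y^T)/N$. With independent $G,G'\sim\gamma$, define
$$J_S=\bar J+PGP+(1-P)G(1-P),\qquad J_S^t=\sqrt t\,J_S+\sqrt{1-t}\,G'.$$
Permute the rows uniformly among the permutations that preserve $\tau$. Let $N\mathcal D_t(S)$ be the relative entropy of the resulting law of $J_S^t$ with respect to $\gamma$.

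**Proposition 6.** *Fix $t<1$, $d$, the number of labels, and a bound on $|Y|$. Then $\mathcal D_t(S)-\mathcal E_t\to0$ as $N\to\infty$, uniformly in $S$, where $\mathcal E_t$ is computed from the empirical law of $S$.*

We use a smoothing inequality. Let $\xi,\xi'$ be coupled random vectors, and let $g$ be an independent standard Gaussian. Then
$$D\big(\sqrt r\,\xi'+\sqrt{1-r}\,g\,\|\,g\big)\le D(\xi\|g)+\frac{\mathbb E\|\xi-\xi'\|^2}{2(1-r)} .\tag{14}$$
To prove it, compare the pair $(\xi,\sqrt r\xi'+\sqrt{1-r}g)$ with a Gaussian pair of correlation $\sqrt r$, using the chain rule and convexity.

### A. A Hamilton–Jacobi equation

Under a null law $\mathbb E_0$, let $\mathsf J=\sqrt t\,G$, and let $\mathsf Z$ have independent rows $N(0,h)$. Put $\zeta=(V,X)$ and $l_X=\mathrm{tr}(X^T\mathsf JV)+\mathrm{tr}(\zeta^T\mathsf Z)$. For a standard Gaussian $N\times d$ matrix $\Xi$, define
$$L_S=\mathbb E_\Xi\exp\big(l_X-\tfrac12\mathbb E_0l_X^2\big),\qquad X=\tilde Y+iP\Xi .\tag{15}$$
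The imaginary field plays the role of the usual Lagrange multiplier of the TAP equations.

This Gaussian integral converges when $tI+h_{22}\prec I$. Performing it shows the following.

- $L_S$ is the density, relative to the null law, of a Gaussian law with smaller covariance. At $h=0$ this is the law of $\sqrt t\,J_S^t$.
- We have $\nabla_{\mathsf Z}\log L_S=\zeta$ and $\nabla_{\mathsf J}\log L_S=\frac12\zeta\mathsf S\zeta^T$. From now on $X$ is the saddle point of (15), which is real.
- Under that Gaussian law, $X-\tilde Y$ is centred. Its covariance and $\nabla_{\mathsf Z}^2\log L_S$ have norm at most $\|((1-t)I-h_{22})^{-1}\|$.

By (15), $L_S$ is also a null martingale as $t$ and $h$ increase.

Let $L$ be the average of $L_S$ over the allowed permutations. Put $\mathbb E=\mathbb E_0[L\,\cdot\,]$ and $F(t,h)=N^{-1}\mathbb E\log L$, so that $F(t,0)=\mathcal D_t(S)$. The field $\mathbf m=\nabla_{\mathsf Z}\log L$ is the posterior mean of $\zeta$. Let $\mathsf R=\zeta^T\zeta'/N$ for two independent posterior samples. A posterior sample has the law of the true array, so all moments of $|\zeta|$ are bounded.

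Itô's formula gives
$$p:=\nabla_hF=\frac{\mathbb E\,\mathbf m^T\mathbf m}{2N},\qquad\partial_tF=\tfrac14\mathbb E\{\mathsf R,\mathsf R\},\qquad\partial_a\partial_{a'}F=\frac{\mathbb E\,\mathrm{tr}(a\mathsf Ha'\mathsf H)}{2N}.\tag{16}$$
Here $\mathsf H=\nabla_{\mathsf Z}^2\log L$, and the symmetric matrices $a,a'$ act on each row. Thus $p$ is increasing in $h$, with $p\succeq0$ and $p_{11}\preceq I/2$. It is bounded as long as $tI+h_{22}$ stays away from $I$.

We claim that, locally uniformly in $(t,h)$ and for small $\delta$,
$$\mathbb E\|\mathsf R-2p\|\le C\Big(\frac{1+\partial_I\mathrm{tr}\,p}N\Big)^{1/4}+\frac C{\delta\sqrt N}+C\sqrt{\mathrm{tr}\,[p(t,h+\delta I)-p(t,h)]}.\tag{17}$$
The posterior covariance of $\zeta$ differs from $\mathsf H$ by a matrix of bounded norm. Together with (16), this bounds the posterior fluctuations of $\mathsf R$ by the first term.

For the remaining fluctuations, note that $\mathrm{Var}\log L\le CN$. Given the array, this is the Gaussian Poincaré inequality, and the conditional mean does not depend on the permutation. Now increase $h$ to $h+ua$, with $0\preceq a\preceq I$ and $u\le\delta$. Then $\mathbf m_u$ is a martingale, and
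$$\log L_\delta-\log L_0=\tfrac12\int_0^\delta\mathrm{tr}(a\,\mathbf m_u^T\mathbf m_u)\,du+\text{a martingale term of variance }O(N).$$
So the integral has variance $O(N)$. Also $\mathbb E|\mathbf m_u-\mathbf m_0|^2\le2\,\mathrm{tr}[p(t,h+\delta I)-p(t,h)]$. Using finitely many $a$ that span the symmetric matrices proves (17).

Put $e=\partial_tF-\{p,p\}$. The moment bounds give $|e|\le C(\mathbb E\|\mathsf R-2p\|)^{1/2}$. Along any curve with $dh/d\epsilon\succeq I$, the function $\mathrm{tr}\,p$ is bounded and increasing. Its derivative and increments dominate those in (17). Taking $\delta=N^{-1/4}$ gives
$$\int|e(t,h(\epsilon))|\,d\epsilon\to0,\tag{18}$$
uniformly over the arrays and over such curves in a compact part of the domain.

### B. The solution

*Transport.* Let each of $F,F'$ be a function as above, a translate of one in $h$, or an affine solution $\langle q,h\rangle+t\{q,q\}$. Solve
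$$\dot h_s=\mathsf S(\nabla F+\nabla F')(t-s,h_s)\mathsf S,\qquad h_0=h+\epsilon I .\tag{19}$$
The vector field is increasing, so $\partial_\epsilon h_s\succeq I$. The derivative of $F-F'$ along the flow is $e'-e$. By (18), for most $\epsilon$ in any fixed small interval, $F-F'$ is constant along the flow up to $o(1)$. When neither function is affine, $\dot h_{22}\preceq I$, so the flow stays in the domain until $s=t$.

*Independence of the size.* Let $S,S'$ have the same empirical law. At $t=0$, round the rows $\alpha$ to a fine lattice and drop $P$ from (15). This moves the standardized observation by an arbitrarily small mean square per site.

The rounded array has $O(N^{1-c})$ distinct rows, because its second moment is bounded. The law of its permuted rows therefore has relative entropy $o(N)$ with respect to the product of its marginals. The same holds for the observations. So the modified $F(0,h)$ is, up to $o(1)$, a function of the empirical law alone.

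The smoothing in (14) replaces $h$ by $rh$. Apply (14) in both directions and use the Lipschitz continuity of $F$. This gives $F_S(0,h)-F_{S'}(0,h)\to0$ locally uniformly. Transport then gives $\mathcal D_t(S)-\mathcal D_t(S')\to0$ uniformly as both sizes grow.

It remains to treat a fixed frame law, repeated more and more times. No rounding is then needed, and $F(0,\cdot)\to\psi$. The function $\psi$ is $C^1$ up to the boundary of $h\succeq0$, by the one-site version of (16). By monotonicity the gradients converge locally uniformly for $h\succ0$. Let $f$ be a subsequential limit of $F$.

*The limit is one of the values in (6).* Let $h_s(\epsilon)$ be the flow (19) with $h=0$ and $F'=F$, and let $p_s(\epsilon)$ be the gradient along it. Let $h_s^a$ be the flow for $F'=F(\cdot,\cdot+\delta a)$, where $0\preceq a\preceq I$. Monotonicity gives, for $\epsilon'\in[\epsilon,\epsilon+\delta]$,
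$$h_s(\epsilon)\preceq h_s^a(\epsilon')\preceq h_s^a(\epsilon')+\delta a\preceq h_s(\epsilon+2\delta).$$
Along $h^a$, the nearly constant quantity $(F'-F)/\delta$ thus lies between $\langle a,p_s(\epsilon)\rangle$ and $\langle a,p_s(\epsilon+2\delta)\rangle$. Since $a$ is arbitrary,
$$p_0(\epsilon/2)-o(1)\preceq p_s(\epsilon)\preceq p_0(2\epsilon)+o(1)\qquad\text{for all }s.$$

Pass to a further subsequence and then let $\epsilon\downarrow0$. The monotone function $p_0$ has a limit $p_*$, and $p_s\to p_*$ uniformly in $s$. Hence $h_t\to2t\mathsf Sp_*\mathsf S$ and $p_*=\nabla\psi(2t\mathsf Sp_*\mathsf S)$. Along the flow, $dF/ds=\{p_s,p_s\}-e$. Therefore
$$f(t,0)=\psi(2t\mathsf Sp_*\mathsf S)-t\{p_*,p_*\}.$$

*It is the largest value.* Suppose a smooth function $\chi$ touches $f$ from below at $(s,h)$, among times up to $s$, where $s>0$ and $h\succ0$. Apply transport for a short time with the affine solution of slope $\nabla\chi(s,h)$. A first-order expansion gives
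$$\partial_s\chi\ge\{\nabla\chi,\nabla\chi\}.\tag{20}$$

Let $p_*$ now be any fixed point in (6). For small $\kappa>0$ put $q=p_*-\kappa I$ and $h(s)=2\mathsf S(tp_*-sq)\mathsf S$. For $\kappa'>0$, minimize
$$f(s,h(s)+y)-\langle q,y\rangle+s\{q,q\}+\kappa s-\kappa'\log\det y$$
over $s\in[0,t]$ and $y\succ0$ within the domain.

The minimum exists. Indeed, the relative entropy of a mixture is at least that of its components minus the logarithm of their number, so
$$f(s,h)\ge\tfrac12\langle\mathbb E\alpha\alpha^T,h\rangle-\tfrac12\log\det\big((1-s)I-h_{22}\big)-C .$$
Since $q_{11}\preceq(\frac12-\kappa)I$, the function to be minimized diverges at infinity and at the boundary in $y$.

If the minimum had $s>0$, then (20) would give $\{\kappa'y^{-1},\kappa'y^{-1}\}+\kappa\le0$, which is impossible. So it has $s=0$. There, monotonicity of $\nabla\psi$ gives
$$\psi(h(0)+y)-\langle q,y\rangle\ge\psi(h(0))+\kappa\,\mathrm{tr}\,y .$$
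Compare with $s=t$, and send $\kappa'$, then $y$, then $\kappa$ to zero. We obtain $f(t,0)\ge\psi(2t\mathsf Sp_*\mathsf S)-t\{p_*,p_*\}$. This proves Proposition 6. ∎

### C. The thermodynamic limit

**Proposition 7.** *In every finite nested model, $\Phi_N/N$ converges.*

*Proof.* Changing $rN$ letters changes $\ell$ by at most $CN\sqrt r(1+\|J\|)$. Hence $\Phi_N/N$ is asymptotically equicontinuous in $\mu_N$, and insensitive to adding $o(N)$ sites.

Let $S$ be an array with labels $\sigma$ and $v=|v|V_1$. Let $\nu_S$ be the law of $(\sigma,J_S^t)$ after a uniform permutation of all the rows. By (9) and Proposition 6,
$$\frac{\mathcal V(\nu_S)}N=\mathbb E\,U_\sigma(\sqrt t\,|v|Y_1)+\sum_{j=0}^{k+1}b_j\big[H(\sigma^{\le j})-\mathcal E_t^{(j)}\big]+O(\sqrt{1-t})+o(1).\tag{21}$$
The right side refers to the empirical law of $S$, and $\mathcal E_t^{(j)}$ uses the label $\sigma^{\le j}$, which is empty for $j=0$. Repeating $S$ many times shows that (21) bounds $\liminf\Phi_N/N$ from below, up to the stated errors and the equicontinuity error. It remains to find, for each large $N$, an array that nearly attains $\Phi_N$.

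Fix $t$, apply Proposition 5, and permute all sites uniformly. By (12), $\mathbb E_\nu\|J\|\le C$, so $|Y|\le2C\sqrt d$ with probability at least $1/2$. On this event let $\Theta$ be the empirical law of the rows of $(\sigma,V,Y)$, rounded to a fine lattice. Off it let $\Theta=*$. The variable $\Theta$ takes $e^{o(N)}$ values.

Conditioning on $\Theta$ increases each relative entropy in (9) by at most $H(\Theta)$ on average. Also $\mathcal V\le\Phi_N$ always. So the conditional laws $\nu^\Theta$ satisfy
$$\mathbb E[\mathcal V(\nu^\Theta)\mid\Theta\ne*]\ge\Phi_N-o(N).$$

Choose a representative array $S_\Theta$ for each value of $\Theta$. Match its rounded rows uniformly at random to the actual ones. By exchangeability, the matching is a uniform permutation. Proposition 5 and (12) then couple $\nu^\Theta$ with the permuted $(\sigma,J_{S_\Theta})$, keeping $\sigma$ fixed. If the lattice is fine enough, $\mathbb E\|J-J_{S_\Theta}\|_F^2\le C\epsilon$ on average over $\Theta\ne*$.

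Apply (14) conditionally on each $\sigma^{\le j}$. For some $\Theta$ we obtain
$$\mathcal V(\nu_{S_\Theta})\ge\Phi_N-CN\Big(\sqrt{1-t}+\sqrt\epsilon+\frac\epsilon{1-t}\Big)-o(N).$$
Choose $t$ close to one, and then $\epsilon$ small. ∎

*Proof of convergence in Theorem 1, and of Theorem 2.* For $k=0$ we have $\Phi_N=x_0^{-1}\log\mathbb EZ_N^{x_0}$. Gaussian concentration gives
$$0\le\Phi_N-\mathbb E\log Z_N\le Cx_0N,\qquad\mathrm{Var}\log Z_N\le CN .$$
Letting $x_0\downarrow0$ proves that $\phi$ exists.

For $k=0$, the main term of (21) is $\mathcal G-(1/x_0-1)\mathcal E_t^0$, where $\mathcal G=H(s)+\mathbb EU-\mathcal E_t^{\rm lab}$. Sending $\eta\to0$ and then $x_0\to0$ gives the inequality "$\ge$" in (7).

Conversely, take nearly optimal arrays for a small $x_0$. The lower bound (21), applied with $x_0=1/2$, gives $\mathcal G-\mathcal E_t^0\le C$. These arrays therefore have $\mathcal E_t^0\le Cx_0$. Since $\mathcal E_t^0\ge0$, they also have $\mathcal G\ge\phi-o(1)$. This gives "$\le$". ∎

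## V. The Bray–Moore–Young calculation revisited

### A. An explicit breaking of replica symmetry

Take $w=1/(k+2)$ and $x_j=(j+1)w$. At each level $1\le j\le k$, introduce a standard Gaussian $N\times2$ matrix $g_j$. Put $z=\sum_jg_j\Delta_j^{1/2}$ and $h_j=\Delta_1+\dots+\Delta_j$. The *source* is $\theta=(h_1,\dots,h_k,\kappa)$, and
$$\ell_\theta=\sum_i\Big[v_iz_{i1}+U_{s_i}\big((Jv)_i+z_{i2}+\kappa v_i\big)\Big].$$

The limit $\phi_k(\theta)=\lim\Phi_N/N$ exists. To see this, replace the entries of $g_j$ by finitely valued approximations and apply Proposition 7. By (9), both tilted laws have relative entropy $O(N)$, so the entropy inequality makes the approximation error uniformly small. By (11), $\phi_k$ is Lipschitz and
$$|\phi_k(\theta)-\phi|\le C(\mathrm{tr}\,h_k+|\kappa|+w).\tag{22}$$
In this Section, $C$ does not depend on $k$.

Write $\zeta=\nabla_z\ell=(v,U')$ and $\mathbf m_j=\mathbb E_j\zeta$. For another source $\theta'$, put $B_j=\Delta_j'^{1/2}-\Delta_j^{1/2}$ and $\mathsf d^2=\sum_j\|B_j\|^2+(\kappa'-\kappa)^2$. Then
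$$\Phi[\ell_{\theta'}]-\Phi[\ell_\theta]\ \ge\ \mathbb E_\nu(\ell_{\theta'}-\ell_\theta)\ \ge\ \langle\nabla_\theta\Phi,\theta'-\theta\rangle-CN\mathsf d^2 .\tag{23}$$
The first inequality follows from (10).

For the second, expand $\ell$ to first order. By (11), the mean of the linear term is the stated one, up to $CN\mathsf d^2$. The remainder is bounded by $C\|\sum g_jB_j\|_F^2+CN(\kappa'-\kappa)^2$. The tilted law of $g_j$ has conditional relative entropy at most $CN\|\Delta_j\|$, by the logarithmic Sobolev inequality. So the remainder has mean at most $CN\mathsf d^2$. The same proof applies to each $\Phi_{j-1}$ with the earlier variables frozen.

Fix $\delta>0$. Choose a point of differentiability $\theta$ of $\phi_k$ with $\|\Delta_j-\delta wI\|\le\delta w^2$ and $|\kappa|\le w$. Define
$$A=\partial_\kappa\phi_k,\qquad p_j=-\frac2w\frac{\partial\phi_k}{\partial h_j}\ \ (1\le j<k),\qquad p_0=p_1,\quad p_k=p_{k-1},\qquad\mathbf q_j=\mathsf Sp_j\mathsf S .$$
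By (23), $\nabla\Phi_N/N\to\nabla\phi_k$ at $\theta$. By (11), $p_j=\lim\mathbb E_\nu\mathbf m_j^T\mathbf m_j/N$ for $1\le j<k$. So $\mathbf q$ is an admissible order parameter, bounded uniformly in $k$.

### B. The cavity calculation

Add $M=\lfloor\rho N\rfloor$ new sites to the $N$ old ones. Each group has its own prescribed empirical law, tending to $\mu$. The old sites have source $\theta$, and the new ones have source $\theta'$.

For $r\in[0,1]$, give each coupling the variance $r/(N+M)$, and add $(1-r)/N$ between old sites. Variances are doubled on the diagonal. Give each new site also the fields and terms of (2), with $\lambda=0$ and with $(\mathbf q,A,Q)$ multiplied by $1-r$. Call the nested value $\Phi^r$.

Let $A_1,A_2$ be the averages of $vU'$ over the old and new sites. Let $\mathsf R_{1j},\mathsf R_{2j}$ be the corresponding overlap matrices of two copies of $\zeta$ that are independent given level $j$.

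We apply (11), using $\partial\ell/\partial J_{ab}=U_a'v_b+U_b'v_a$. The terms containing $U''+U'^2$ cancel up to the errors shown, and
$$\frac{d\Phi^r}{dr}=\frac M2\,\mathbb E\Big[2(A_1-A)A_2-A_1^2+w\sum_{j=0}^k\Big(\tfrac12\{\mathsf R_{1j},\mathsf R_{1j}\}-\{\mathsf R_{1j}-p_j,\mathsf R_{2j}\}\Big)\Big]+O(\rho M)+o(N).\tag{24}$$

**Lemma 8.** *As $N\to\infty$ and then $\rho\to0$, uniformly in $r$,*
$$\mathbb E|A_1-A|\to0,\qquad\limsup\ w\sum_j\mathbb E\|\mathsf R_{1j}-p_j\|\le C\sqrt w .$$

*Proof.* The derivative (24) is $O(M)+o(N)$ for every old source $\theta''$ near $\theta$. Hence $\Phi^r/N=\phi_k(\theta'')+O(\rho)+o(1)$ for all such sources.

Replace $h_j$ by $h_j+\epsilon B$, where $1\le j<k$. Apply the conditional form of (23), then (10), and use differentiability at $\theta$. We obtain
$$\frac1{x_0N}\log\mathbb E\exp\Big[-\frac{x_0\epsilon w}2\big\langle B,\ \mathbb E_{j-1}\mathbf m_j^T\mathbf m_j-Np_j\big\rangle\Big]\le o(\epsilon)+O(\rho)+o(1).$$
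Both signs of $\epsilon$ are allowed, so $\mathbb E_{j-1}\mathbf m_j^T\mathbf m_j/N\to p_j$ in probability. Varying $\kappa$ gives $A_1\to A$ in the same way.

Put $e_j=\mathbb E|\mathbf m_{j+1}-\mathbf m_j|^2$. The martingale property gives $\sum_je_j\le C$. It also gives, for $j\le k-2$,
$$\mathbb E\|\mathbf m_j^T\mathbf m_j/N-p_{j+1}\|\le e_j+o(1).$$

It remains to bound the fluctuations given level $j$. Reveal $g_{j+1}$ gradually, as a Brownian motion indexed by $u\in[0,1]$. Under $\nu$, the field $\mathbf m_u=\nabla_z\Phi_u$ is a martingale with diffusion coefficient $\nabla_z^2\Phi_u\,\Delta_{j+1}^{1/2}$. Since $|\mathbf m_u|\le C$, some $u$ has $\mathbb E\|\nabla_z^2\Phi_u\|_F^2\le C_{k,\delta}N$.

Differentiating the recursion twice gives $\nabla_z^2\Phi_u\succeq x_0\mathrm{Cov}_u(\zeta)-C$. Moreover,
$$\mathrm{Cov}_j(\zeta)=\mathbb E_j\mathrm{Cov}_u(\zeta)+\mathrm{Cov}_j(\mathbf m_u),$$
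and the last matrix has mean trace at most $Ne_j$. Thus $\mathbb E\|\mathrm{Cov}_j(\zeta)\|/N\le e_j+o(1)$.

It follows that $\mathbb E\|\mathsf R_{1j}-p_{j+1}\|\le C\sqrt{e_j}+o(1)$. Sum over $j$, using $\sum_j\|p_{j+1}-p_j\|\le C$. ∎

Let $\mathcal P_{\theta'}(\lambda)$ be (3) at $(A,\mathbf q)$ with the source added. That is, we add $\Delta_j'$ to the covariance of $g_j$, and $\kappa'v$ to the argument of $U$.

*The end $r=0$.* The two groups decouple, and the new sites contribute $M\min_\lambda[\varphi_{-1}(0)-\mu\cdot\lambda]+o(M)$. The upper bound follows by dropping the constraint on the empirical law.

For the lower bound, note that $\varphi_{-1}(0)\ge\max_s\lambda_s-C$. A minimizer therefore exists and is bounded modulo constants. At the minimizer, the tilted letters are independent with law $\mu$. They satisfy the constraint with probability $e^{-o(M)}$, and (10) applies.

*The end $r=1$.* We have the system of $N+M$ sites, restricted to the event $\mathcal B$ that each group has its prescribed empirical law. For $\theta'=\theta$ this gives $\Phi^1\le\Phi_{N+M}$.

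The unrestricted tilted law $\nu$ is exchangeable, so $\nu(\mathcal B)\ge N^{-C}$. Let $f_i$ be the change in the $i$-th term of $\ell$ when $\theta$ becomes $\theta'$. By (10),
$$\Phi^1\ge\Phi_{N+M}+x_0^{-1}\log\nu(\mathcal B)+\mathbb E_\nu\Big[\sum_{i\text{ new}}f_i\,\Big|\,\mathcal B\Big].$$
By exchangeability, $\mathbb E_\nu[f_i|s]$ depends only on $s_i$. The last term is therefore $\frac M{N+M}\mathbb E_\nu(\ell_{\theta'}-\ell_\theta)+o(N)$, to which (23) applies.

Now integrate (24), divide by $M$, and let $N\to\infty$ and then $\rho\to0$. Since $\frac12\{p_j,p_j\}=q_jc_j+a_j^2$, we find
$$\big|\min_\lambda\mathcal P_\theta-\phi_k(\theta)\big|\le C\sqrt w,\tag{25}$$
$$\min_\lambda\mathcal P_{\theta'}\ge\phi_k(\theta)+\langle\nabla\phi_k(\theta),\theta'-\theta\rangle-C\mathsf d^2-C\sqrt w .\tag{26}$$

### C. The saddle point equations and their stability

We first record the continuity of the single-site problem. By the Ruelle cascade representation [26], the positive-order $z$-derivatives of $\varphi_x$ are Gibbs averages of bounded functions. They are thus bounded uniformly over step functions.

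By (11), $\varphi_x$ is Lipschitz in the path for the distance $\|\mathbf q-\mathbf q'\|_{L^1}+\|\mathbf q(x)-\mathbf q'(x)\|$. The same holds for $\varphi_{-1}(0)$ after $\varphi_x$ is replaced by $\varphi_x+\epsilon f$, where $f$ and its derivatives are bounded. This last quantity has derivative $\langle\!\langle f\rangle\!\rangle$ at $\epsilon=0$, and a bounded second derivative.

Hence $\mathcal P$ and the averages in (4) and (5) extend continuously to all paths, at their continuity points $x$. The same is true with a source.

Let $k\to\infty$. By Helly's theorem, along a subsequence $\mathbf q$, $A$ and the minimizer $\lambda$ of $\mathcal P_\theta$ converge. The source tends to $h(x)=\delta xI$, $\kappa=0$.

In (26) take $h_j'=h_j+\epsilon B(x_j)$ and $\kappa'=\kappa+\epsilon B_0$. Here $B$ is smooth and compactly supported in $(0,1)$, and $\epsilon$ is small. Then $\mathsf d^2=O(\epsilon^2)$ uniformly in $k$. In the limit, (25) and (26) give
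$$\mathcal P_{\theta'}(\lambda)-\mathcal P_\theta(\lambda)\ge\epsilon\Big[B_0A-\tfrac12\int\langle B,\mathsf S\mathbf q\mathsf S\rangle\,dx\Big]-O(\epsilon^2).$$

By (11), the derivative of the left side at $\epsilon=0$ is
$$B_0\langle\!\langle vU'\rangle\!\rangle-\tfrac12\int\big\langle B,\langle\!\langle\nabla\varphi_x\nabla\varphi_x^T\rangle\!\rangle\big\rangle\,dx .$$
Both signs of $\epsilon$ are allowed, so the two linear terms agree. This gives the last two equations of (4) in the presence of the source. The first holds because $\lambda$ is a minimizer.

The source also forces stability. Let $\mathcal R_x$ be the operator (5). For $x<x'$ put $\Delta=\mathbf q(x')-\mathbf q(x)+\delta(x'-x)I$. Apply Itô's isometry to the martingale $\nabla\varphi$. Over this interval $\nabla^2\varphi$ changes by $O(\|\Delta\|^{1/2})$ in $L^2$, uniformly over step approximations. Using (4), we get at continuity points
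$$\mathbf q(x')-\mathbf q(x)=\mathcal R_x(\Delta)+O(\|\Delta\|^{3/2}).$$

At a point where $\mathbf q$ is differentiable, the positive definite matrix $M_0=\dot{\mathbf q}+\delta I$ thus satisfies $\mathcal R_x(M_0)=M_0-\delta I$. Since $\mathcal R_x$ preserves positivity, its powers are bounded. Its spectral radius is therefore at most one.

Finally let $\delta\downarrow0$ along a subsequence, again by Helly's theorem. Equations (4) and stability pass to the limit. By (22) and (25), $\mathcal P=\phi$. Theorem 1 is proved. ∎

## VI. Role of the determinant

We now prove Theorem 3. For fixed values of the small parameters, all statements below hold with probability tending to one. We assume $\|J\|\le3$. The letter $c$ denotes a small positive exponent.

### A. The Hessian

For $m\in[-1,1]^N$ put
$$\chi=\mathrm{diag}(1-m_i^2),\qquad b=\beta^2(1-Q),\qquad\mathsf M=\beta J-b,\qquad\mathsf K=\chi^{1/2}\mathsf M\chi^{1/2}.$$
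A bar denotes an average over sites, so $b=\beta^2\bar\chi$.

For fixed $m$, the spectral measure of $\mathsf K$ is asymptotic to the law $\varrho$ given by the Dyson equation [27]:
$$\int\frac{d\varrho(x)}{z-x}=\overline{(z+B\chi)^{-1}},\qquad B+\beta^2\,\overline{\chi/(z+B\chi)}=b .$$
Lipschitz spectral statistics deviate with probability $e^{-cN^2}$. A union bound over a net makes the approximation uniform in $m$.

Suppose $b>0$; the case $b=0$ is trivial. For $z>1$, the left side of the second equation is convex in $B$ and is smaller than $b$ at $B=0$. It has a unique positive root, which is simple and continues the solution at $z=\infty$. Hence $\varrho$ has no mass above one, and $\int d\varrho/(1-x)\le1$. Integrating in $z$ gives
$$\mathcal L(m):=\int\log(1-x)\,d\varrho=\min_{0\le B\le b}\Big[\frac{(b-B)^2}{2\beta^2}+\overline{\log(1+B\chi)}\Big].$$

The function $\mathcal L$ is Lipschitz for $|\cdot|$. If Plefka's condition holds up to $\eta$, then $\log(1+x)\ge x-x^2/2$ gives
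$$\mathcal L=\tfrac{\beta^2}2(1-Q)^2+O(\eta).\tag{27}$$
This is the branch $B=0$ used in [1,3].

Let $\kappa=\epsilon^{1/20}$. Let $I-\mathsf K+E$ be obtained from $I-\mathsf K$ by moving its eigenvalues in $[-\kappa,\kappa]$ to $\kappa$. There are at most $2\kappa N$ of them. Write $E=\mathsf KE'\mathsf K$, with $\|E'\|\le C\kappa$, and set
$$\mathsf A=I-\chi\mathsf M,\qquad\tilde{\mathsf A}=\mathsf A+\chi\mathsf M\chi^{1/2}E'\chi^{1/2}\mathsf M .$$
The identities relating the determinants and inverses of $I-XY$ and $I-YX$ give
$$\mathrm{rank}(\tilde{\mathsf A}-\mathsf A)\le2\kappa N,\quad\|\tilde{\mathsf A}-\mathsf A\|\le C\kappa,\quad\|\tilde{\mathsf A}^{-1}\|\le C/\kappa,\quad|\det\tilde{\mathsf A}|=e^{N\mathcal L+O(\kappa N)}.\tag{28}$$

### B. The weight of one state

Let $\Lambda$ be the union of the intervals of length $\epsilon^3$ centred on the grid of Theorem 3. Let $\mathcal I(m_0,r)$ be the integral of $\prod_i\mathsf g_\epsilon(R_i(m))$ over the points $m\in\Lambda^N$ with $|m-m_0|\le r$.

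**Lemma 9.** *For small $\epsilon$ and all $m_0\in[-1,1]^N$:*

1. *If $|R(m_0)|\le\epsilon^{3/4}$, then $\mathcal I(m_0,2\epsilon^{3/4})\le e^{-N\mathcal L(m_0)+N\epsilon^c}$.*
2. *If $|R(m_0)|\le\epsilon^{21/20}$, then $\mathcal I(m_0,\epsilon^{9/10}/3)\ge e^{-N\mathcal L(m_0)-N\epsilon^c}$.*

*Proof.* Evaluate the matrices above at $m_0$, and put $y=\mathsf M(m-m_0)+\beta^2(Q-Q_0)m$. Taylor's formula gives
$$R(m)=R(m_0)+\mathsf A(m-m_0)-\beta^2(Q-Q_0)\chi m-e,\qquad|e_i|\le|y_i|\min\big(2,\ |y_i|+2|R_i(m_0)|\big).\tag{29}$$

For part 1, put $r=\epsilon^{3/4}$. Then $\sum_i|e_i|\le Cr^2N$ and $|e|\le Cr$. At most $CrN$ coordinates of $e$ exceed $r$, and the others have norm at most $Cr^{3/2}=C\epsilon^{9/8}$. The term containing $Q-Q_0$ lies within $Cr^2$ of a fixed line. The vector $(\mathsf A-\tilde{\mathsf A})(m-m_0)$ lies in a fixed space of dimension at most $2\kappa N$.

Taking nets for these three terms, we obtain
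$$R(m)=\tilde{\mathsf A}(m-m_0)+\xi+O(\epsilon^{9/8}),$$
where $\xi$ belongs to a fixed set of at most $e^{N\epsilon^c}$ vectors. Hence
$$|R(m)|^2\ge(1-\epsilon^{1/8})\,|\tilde{\mathsf A}(m-m_0)+\xi|^2-C\epsilon^{17/8}.$$
Integrate over $\mathbb R^N$, sum over $\xi$, and use (28).

For part 2, sample $m=m_0+\epsilon\tilde{\mathsf A}^{-1}g$, with $g$ standard Gaussian. The matrix $(\mathsf A-\tilde{\mathsf A})\tilde{\mathsf A}^{-1}$ has bounded norm and rank at most $2\kappa N$. Also $\mathbb Ey_i^4\le C(\epsilon/\kappa)^4$. So (29) gives $\mathbb E|R(m)|\le\epsilon(1+C\sqrt\kappa)$.

By Gaussian concentration, outside an event of probability $e^{-c\kappa^3N}$,
$$|m-m_0|\le\epsilon^{9/10}/3,\qquad|g|\ge1-\sqrt\kappa,\qquad|R(m)|\le\epsilon(1+C\sqrt\kappa).$$

By Šidák's inequality [28], a centred Gaussian vector lies in a symmetric box with probability at least the product of the coordinate probabilities. Thus
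$$\mathbb P(m\in\Lambda^N)\ge\big(1-2e^{-c\kappa^2/\epsilon^2}\big)^N,$$
which is much larger than $e^{-c\kappa^3N}$. On the intersection of these events, the integrand is at least $e^{-CN\sqrt\kappa}/|\det\tilde{\mathsf A}|$ times the density of $m$. This proves part 2. ∎

### C. Removing the smoothing

Let $\mathcal S_\eta=\{m\in[-1,1]^N:|R(m)|\le\eta\}$. Apply both parts of Lemma 9 with $\epsilon^{3/4}=r$. If $\eta\le r^{7/5}$, a packing argument shows that the part of $\mathcal S_\eta$ within distance $r$ of one of its points is covered by $e^{Nr^c}$ balls of radius $r^{6/5}$, centred in $\mathcal S_\eta$.

Iterate from $r=\delta$, finishing with one step at $r=\eta^{5/7}$. The exponents are summable. So $e^{N\delta^c}$ balls of radius $\eta^{6/7}$ cover the part of $\mathcal S_\eta$ within distance $\delta$ of any of its points.

Define
$$I_\epsilon=\int\prod_i\mathsf g_\epsilon(R_i(m))\ e^{N\beta^2(1-Q)^2/2+u\beta F(m)}\,dm,$$
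where the integral is over the points of $\Lambda^N$ that obey Plefka's condition up to $\sqrt\epsilon$ after rounding to the grid.

Rounding changes $\log I_\epsilon$ by $O(N\epsilon^c)$. It turns $I_\epsilon$ into a sum of polynomially many partition functions (1), one for each empirical law. By Theorem 1, equicontinuity and concentration, the growth rate of this sum is the maximum in (8). Call it $\Omega_\epsilon$.

For small $\delta$, and $\epsilon$ small compared with $\delta$, we claim that
$$e^{-N\epsilon^c}Z_{\epsilon^2,\delta}(u)\ \le\ I_\epsilon\ \le\ e^{N\delta^c}Z_{2\sqrt\epsilon,\delta}(u)+e^{-N\epsilon^{-1/20}}.\tag{30}$$
The left inequality follows from part 2 of Lemma 9, from (27), and from the Hölder continuity of $F/N$.

For the right inequality, the points with $|R(m)|>\epsilon^{19/20}$ contribute at most the last term. Clip every other point to $[-1,1]^N$. This moves it by at most $|R(m)|$, and produces a $2\sqrt\epsilon$-state that lies in $\mathcal S_\eta$ for $\eta=\epsilon^{9/10}$.

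Choose a maximal $\delta$-separated family of these states. Cover the neighbourhood of each by balls of radius $\eta^{6/7}<\epsilon^{3/4}$, as above. Part 1 of Lemma 9 and (27) then give (30).

The function $Z_{\eta,\delta}$ increases with $\eta$. Using (30) at two values $\epsilon'\ll\epsilon$ therefore gives
$$\limsup_{\epsilon\downarrow0}\Omega_\epsilon\le\liminf_{\epsilon\downarrow0}\Omega_\epsilon+\delta^c .$$
Since $\delta$ is arbitrary, the limit (8) exists. It is less than $+\infty$ because $Z_{\eta,\delta}\le(C/\delta)^N$. The last assertion of Theorem 3 now follows from (30). ∎

## VII. Conclusions

For smooth weights on the local fields, with finitely many spin values and a prescribed empirical law, the quenched count is the Bray–Moore–Young functional at a stable saddle point. The hierarchical form of the order parameter and the replicon condition both come out of the proof. The weighted count of TAP states, in the approximate and finite-resolution sense of Section II D, is a limit of maxima of such values at every positive temperature.

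The mechanism resembles the one suggested in [1]. Once finitely many further vectors and their images under $J$ are attached to a configuration, the annealed ensemble of these larger objects reproduces the quenched one to any accuracy.

Three questions remain. We have not proved that the stable solution is unique; if there are several, the correct value is (7). We have not determined when that solution breaks supersymmetry or has a continuous part, as found numerically in [8]. Finally, we have not compared our count with the number of exact solutions at finite $N$.
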